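# Multi-robot Coverage with Exploration Anchors: Gradient Descent or Universal Dynamics

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies the control law in which each robot moves toward a weighted average of its Voronoi centroid and a fixed exploration target, or anchor. Some algorithms for covering unknown fields run this law until the team comes to rest. We show that it need not come to rest. For every constant anchor weight in $(0,1)$, there are a Gaussian density on the disk and two anchors for which two robots have no equilibrium and circle each other forever. We then classify all weights in $[0,1)$ that are $C^1$ functions of the mass $m$ of the robot's cell. If the weight is $\lambda/(m+\lambda)$, the law descends a cost function. For every other weight, in every convex body of dimension at least two, the law is universal: one team of size polynomial in $k$, with suitably placed anchors, can reproduce any $C^1$ vector field on a ball in $\mathbb R^k$, up to a rescaling of time and an arbitrarily small $C^1$ error, through the choice of the density alone. In particular, such a team has chaotic attractors for open sets of densities and anchors. By contrast, on an interval with a smooth positive density, a constant weight in $(0,1)$, and anchors ordered like the robots, the team always converges.**

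## I. INTRODUCTION

In coverage control, a team of robots spreads over a domain so that important regions are close to some robot [1]. Importance is described by a density function, and the standard controller is the continuous form of Lloyd's algorithm [2], in which every robot moves toward the centroid of its Voronoi cell. This motion decreases the coverage cost, which rules out persistent oscillations.

When the density is unknown, the robots must also go where measurements are informative. Santos, Madhushani, Benevento, and Leonard [3] combine the two objectives in their Lookahead Estimate Coverage (LEC) and Voronoi Estimate Coverage (VEC) algorithms. In each iteration, the density estimate is frozen and Robot $i$ receives a point $e_i$ of high uncertainty, which we call its *anchor*. The robot then pursues $(1-\gamma)c_i+\gamma e_i$, where $c_i$ is its moving centroid, and measures the field once the team is at equilibrium. The decentralized algorithm in [4] uses the same rule. Both works take the arrival at equilibrium for granted. This is natural, since $\gamma=0$ gives Lloyd's flow and $\gamma=1$ gives linear attraction to the anchors.

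In this work, we ask which motions are possible between these two extremes. We allow the weight to depend on the mass of the robot's cell and prove a dichotomy in dimension at least two. A single one-parameter family of weights gives a descent method. Every other weight, including every constant $\gamma\in(0,1)$, allows a suitable team to simulate arbitrary dynamics (Theorem 1). The team and its anchors depend on the dimension of the simulated system, but not on the system itself or on the accuracy. We also give an explicit example with two robots and a nearly uniform density in which there is no equilibrium at all (Theorem 2).

After reviewing related work, we define the control laws in Section II. Section III shows that arbitrary densities and anchors interior to the cells can be approximated by Gaussian process posteriors. Section IV contains the convergence results and the universality theorem, and Section V presents the two-robot example. Section VI concludes.

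### A. Related Work

For $\gamma=0$, convergence to the set of centroidal Voronoi configurations is proved in [1]. See [5] for background and [6] for convergence of the discrete iteration to a single configuration. Other approaches to unknown fields keep exploration outside the coverage controller, through an additional sampler [7], [8] or separate phases [9]. We know of no earlier convergence analysis of the interpolated law of [3], [4].

Realizing prescribed dynamics within a restricted class of systems goes back to Smale [10]. Our use of slow invariant manifolds follows the realization method of Poláčik [11] and Vakulenko [12]. Related approximation theorems hold for recurrent neural networks [13] and chemical reaction networks [14]. In those network models the couplings can be chosen freely, and the network grows with the accuracy. Here the interactions are dictated by Voronoi geometry, and the only design variable is one positive function shared by all robots. The main new step is to obtain one-way couplings of either sign from that function (Lemmas 2 and 3).

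To keep the team size fixed, we use Kolmogorov's idea of shifted grids [15]; see [16] for its use in networks of fixed size. Our result on the interval is an application of Smillie's theorem [17].

## II. SPATIAL COVERAGE WITH ANCHORS

Consider $N$ robots with distinct positions $x_i$ in a domain $D\subset\mathbb R^n$ with density $\phi$, and write $\mathbf x=(x_1,\dots,x_N)$. The cell of Robot $i$, its mass, and its centroid are
$$V_i(\mathbf x)=\{q\in D:\|q-x_i\|\le\|q-x_j\|\ \ \forall j\},\qquad m_i=\int_{V_i}\phi\,dq,\qquad c_i=\frac1{m_i}\int_{V_i}q\,\phi\,dq .$$
The locational cost is $\mathcal H(\mathbf x)=\sum_i\int_{V_i}\|q-x_i\|^2\phi\,dq$.

Given anchors $e_i\in D$, the control law of [3, eq. (10)], with its gain normalized to one, is
$$\dot x_i=(1-\gamma)c_i(\mathbf x)+\gamma e_i-x_i. \tag{1}$$
LEC and VEC run (1), with $\phi$ equal to the current estimate, until
$$x_i=(1-\gamma)c_i(\mathbf x)+\gamma e_i,\qquad i=1,\dots,N. \tag{2}$$
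We study the larger class of laws obtained by replacing $\gamma$ with $\Gamma(m_i)$. These require no additional information, since $m_i$ is computed along with $c_i$.

**Assumptions.** The following hold throughout.

(A1). *$D$ is compact and convex, with nonempty interior.*

(A2). *$\phi$ is continuous and positive on $D$.*

(A3). *$\Gamma:(0,\infty)\to[0,1)$ is $C^1$.*

Define the *virtual mass* $\Lambda(m)=m\Gamma(m)/(1-\Gamma(m))$. The law becomes
$$\dot x_i=F_i(\mathbf x)=\frac{\int_{V_i}(q-x_i)\phi\,dq+\Lambda(m_i)(e_i-x_i)}{m_i+\Lambda(m_i)}. \tag{3}$$
Thus Robot $i$ pursues the centroid of its cell together with a point mass $\Lambda(m_i)$ at its anchor. For (1) we have $\Lambda(m)=\gamma m/(1-\gamma)$.

We use a standard differentiation formula [5], [18]. For continuous $\psi$, the map $\mathbf x\mapsto\int_{V_i(\mathbf x)}\psi$ is $C^1$ on configurations of distinct interior points. Its derivative in the direction $\mathbf u$ is
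$$\sum_{j\ne i}\int_{V_i\cap V_j}\psi(q)\,\frac{(q-x_i)\cdot u_i-(q-x_j)\cdot u_j}{\|x_i-x_j\|}\,dS(q). \tag{4}$$
Consequently, on compact sets of such configurations, small uniform changes of $\phi$ and small changes of the anchors produce small $C^1$ changes of $F$. This also holds at a nonnegative density, provided all cell masses are positive.

## III. GAUSSIAN PROCESSES AS A SOURCE OF DENSITIES AND ANCHORS

In VEC, the density and the anchors come from the same posterior. If $\mu_T$ and $\sigma_T$ are its mean and standard deviation after $T$ samples, then the density is $\mu_T-\sqrt{\beta_T}\,\sigma_T$, and $e_i$ maximizes $\sigma_T$ over the initial cell of Robot $i$. We first show that this link excludes no behavior that is robust to perturbations.

As in the analysis in [3], fix a linear prior mean $\mu_0$, the kernel $\mathcal K(q,q')=\exp(-\|q-q'\|^2/2\tau^2)$, a noise variance $\sigma^2>0$, and a nonnegative sequence $\beta_T=O(\log T)$.

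**Proposition 1.** *Let $\phi$ and $\mathbf x$ be given, let $e_i\in\operatorname{int}V_i(\mathbf x)$ for all $i$, and let $\varrho>0$. For all large $T$, there is a data set of size $T$ such that $\|\mu_T-\sqrt{\beta_T}\sigma_T-\phi\|_\infty<\varrho$ and every maximizer of $\sigma_T$ on $V_i(\mathbf x)$ is within $\varrho$ of $e_i$.*

*Proof.* Shrink $\varrho$ so that the open balls $B(e_i,\varrho)$ lie in their cells, and let $S$ be the complement of their union in $D$.

The functions $\mathcal K(\cdot,q)$, $q\in D$, span a dense subspace of $C(D)$. Indeed, a measure annihilating them has a Gaussian convolution that is analytic and vanishes on $D$, so the measure is zero. Choose a finite set $Z\subset D$ and coefficients $\alpha_z$ such that $\mu_0+\sum_z\alpha_z\mathcal K(\cdot,z)$ is within $\varrho/2$ of $\phi$. For any list of locations containing $Z$, with Gram matrix $\mathbf K$, the observations $\boldsymbol\mu_0+(\mathbf K+\sigma^2\mathbf I)\boldsymbol\alpha$ give exactly this posterior mean. Here $\boldsymbol\alpha$ is padded with zeros.

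Choose the locations $q_1,\dots,q_T$ as follows. Start with $Z$. Next, take $T_1=\lceil T/(\log T)^{n+2}\rceil$ points, each maximizing the current variance over $D$. Let each remaining point maximize the current variance over $S$. Any sequence of locations satisfies $\sum_{s\le T}\sigma_{s-1}^2(q_s)=O((\log T)^{n+1})$ [19, Lemmas 5.3, 5.4 and Theorem 5]. Since variances decrease,
$$\max_D\sigma_T^2=O\big((\log T)^{n+1}/T_1\big),\qquad \max_S\sigma_T^2=O\big((\log T)^{n+1}/T\big).$$
The first bound gives $\sqrt{\beta_T}\|\sigma_T\|_\infty\to0$, which proves the assertion about the density.

For $g$ in the reproducing kernel Hilbert space of $\mathcal K$, the reproducing property of the posterior kernel gives
$$g(q)^2\le\sigma_T^2(q)\Big(\|g\|_{\mathcal K}^2+\sigma^{-2}\sum_s g(q_s)^2\Big). \tag{5}$$
Take $g(q)=\mathcal K(q,e_i)(1-\|q-e_i\|^2/\Delta^2)^m$, where $\Delta=\operatorname{diam}D$ and $m=\lceil\sqrt{\log T}\rceil$. The functions $\mathcal K(q,e_i)(q-e_i)^\nu/(\tau^{|\nu|}\sqrt{\nu!})$, indexed by multi-indices $\nu$, are orthonormal [20]. Hence $\|g\|_{\mathcal K}\le(Cm)^m=T^{o(1)}$.

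Moreover, $|g|\le1$ on $D$ and $|g|\le(1-\varrho^2/\Delta^2)^m$ on $S$, so the parenthesis in (5) is $O(T_1)$. Since $g(e_i)=1$, we obtain $\sigma_T^2(e_i)\ge c(\log T)^{n+2}/T$ for some $c>0$. For large $T$ this exceeds $\max_S\sigma_T^2$. □

These data sets are valid inputs to an iteration of VEC. We do not claim that earlier iterations of VEC would generate them.

## IV. DYNAMICS OF THE CONTROL LAW

In this section, we first treat two well-behaved cases, constant virtual mass and the interval. We then prove universality for every nonconstant virtual mass in higher dimensions.

### A. Descent and Convergence

The first result adapts the Lyapunov argument of [1]. When $\Lambda$ is a positive constant, (3) makes sense even if robots coincide and divide their common cell in an arbitrary measurable way. In that case we admit any Lipschitz curve in $D^N$ that satisfies (3) almost everywhere.

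**Proposition 2.** *Suppose $\Gamma(m)=\lambda/(m+\lambda)$ with $\lambda\ge0$, that is, $\Lambda\equiv\lambda$. Along every solution, $\mathcal E=\mathcal H+\lambda\sum_i\|x_i-e_i\|^2$ satisfies, almost everywhere,*
$$\dot{\mathcal E}=-2\sum_i(m_i+\lambda)\|\dot x_i\|^2. \tag{6}$$
*If $\lambda>0$, an equilibrium with distinct robots exists, and the total time during which $\|\dot{\mathbf x}\|>\varepsilon$ is at most $\mathcal E(\mathbf x(0))/(2\lambda\varepsilon^2)$.*

*Proof.* Let $P$ be a Voronoi partition for $\mathbf x$, and let $\mathcal E_P$ be the quadratic function obtained from $\mathcal E$ by freezing the cells at $P$. Then $\mathcal E\le\mathcal E_P$, with equality at $\mathbf x$, and $\nabla_i\mathcal E_P(\mathbf x)=-2(m_i+\lambda)F_i(\mathbf x)$. Along a curve passing through $\mathbf x$, the two functions therefore have the same derivative whenever both derivatives exist. This proves (6), and integration gives the time bound.

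Let $\lambda>0$ and let $\mathbf x$ minimize $\mathcal E$ on $D^N$. It also minimizes each such $\mathcal E_P$, whose unconstrained minimizer lies in $D^N$. Thus $F(\mathbf x)=0$ for every choice of $P$. If $x_i=x_j$ with $i\neq j$, giving Robot $i$ an empty cell forces $x_i=e_i$. It follows that $\int_A(q-x_i)\phi\,dq=0$ for every measurable subset $A$ of the common cell, which is impossible. □

**Proposition 3.** *Let $n=1$, let $\phi$ be smooth, and let $\gamma\in(0,1)$. If $x_1(0)<\dots<x_N(0)$ and $e_1\le\dots\le e_N$, then the solution of (1) converges to an equilibrium.*

*Proof.* Let $g_0,\dots,g_N$ be the lengths of the intervals into which the robots cut $D$, and put $g_{-1}=g_{N+1}=0$. The centroid $c_i$ is at distance at least $|V_i|\min\phi/(2\max\phi)$ from each endpoint of $V_i$, and $|V_i|\ge(g_{i-1}+g_i)/2$. Using the order of the anchors, we obtain, for some $\nu>0$,
$$\dot g_i\ge\nu(g_{i-1}+g_{i+1})-g_i,\qquad 0\le i\le N.$$
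Hence the robots never collide, and repeated integration gives $g_i(t+1)\ge \exp(-1)\,\nu^{|i-j|}g_j(t)/|i-j|!$. Some $g_j(t)$ is at least $|D|/(N+1)$. For $t\ge1$, the solution therefore stays in a compact subset of the open convex set of ordered interior configurations.

On that set $F$ is smooth and has a tridiagonal Jacobian. If $b$ is the common endpoint of $V_i$ and $V_{i\pm1}$, then
$$\partial F_i/\partial x_{i\pm1}=(1-\gamma)\phi(b)\,|b-c_i|/(2m_i)>0.$$
Smillie's theorem [17] states that, for a smooth tridiagonal system with positive sub- and superdiagonal Jacobian entries, every solution remaining in a compact subset of the domain converges. □

The order condition holds in VEC, since each anchor lies in its robot's initial cell.

### B. Universality

We begin by specifying what it means for one system to reproduce another.

**Definition 1.** *A $C^1$ vector field $F$ realizes a $C^1$ field $g$ on an open ball $B\subset\mathbb R^k$ if there are a constant $c>0$ and a $C^1$ embedding $\iota$ of $B$ into the domain of $F$ such that*

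1. *$F(\iota(z))=c\,D\iota(z)g(z)$ for all $z\in B$;*
2. *$\iota$ maps every compact asymptotically stable invariant set of $g$ to an asymptotically stable set of $F$.*

*A family $\mathcal F$ simulates a $C^1$ field $f$ on $\mathbb R^k$ if, for every ball $B$ and every $\varepsilon>0$, there are $F\in\mathcal F$ and a ball $B'$, with closure in the domain of $F$, such that every field sufficiently $C^1$-close to $F$ on $B'$ realizes some $g$ with $\|g-f\|_{C^1(B)}<\varepsilon$.*

Simulation is transitive: if $\mathcal G$ simulates $f$ and $\mathcal F$ simulates every member of $\mathcal G$, then composing the embeddings shows that $\mathcal F$ simulates $f$. It is unaffected by smooth changes of coordinates in the members of $\mathcal F$. The set of fields simulated by $\mathcal F$ is closed under $C^1$ convergence on compact sets.

**Lemma 1.** *Let $P,Q,S$ be smooth, with $Q(z,0)=0$ and $\partial_wQ(z,0)$ Hurwitz for all $z$. For every $\eta_0>0$, the family*
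$$\dot z=\eta P(z,w),\qquad \dot w=Q(z,w)+\eta S(z,w),\qquad 0<\eta<\eta_0, \tag{7}$$
*simulates $P(\cdot,0)$.*

*Proof.* Given $B$, compose $P,Q,S$ in the variable $z$ with a smooth periodic map that is the identity near $\overline B$. We may then regard $z$ as a point of a large torus. At $\eta=0$, the set $\{w=0\}$ is a compact, normally attracting manifold of equilibria.

The persistence theorem [21], [22, Theorem 4.1] gives the following for every sufficiently $C^1$-close field, with flow $\Phi_t$. There is an invariant $C^1$ graph $w=h(z)$, and $\|h\|_{C^1}$ tends to zero with the size of the perturbation. There are also a continuous retraction $\pi$ of a neighborhood onto the graph and constants $C,\alpha>0$ such that
$$\operatorname{dist}(\Phi_t y,\Phi_t\pi y)\le C\exp(-\alpha t)\operatorname{dist}(y,\pi y),\qquad t\ge0. \tag{8}$$

Fix a small $\eta$. Perturb (7) by at most $\varepsilon'$ in $C^1$ on a ball containing $\overline B\times\{0\}$. Transfer the perturbation to the periodic system using a fixed cutoff equal to one near $\overline B\times\{0\}$. With $\iota(z)=(z,h(z))$ and $c=\eta$, the field induced on $B$ is $P(z,h(z))+O(\varepsilon'/\eta)$ in $C^1$. It is as close to $P(\cdot,0)$ as desired if first $\eta$ and then $\varepsilon'$ are small. Estimate (8) gives the second condition of Definition 1. □

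From now on, $n\ge2$ and $\Lambda$ is not constant. Fix $m_0$ with $\Lambda'(m_0)\ne0$, and put $\lambda_0=\Lambda(m_0)$ and $M=m_0+\lambda_0$.

*1) From densities to gates:* Fix an integer $R$. The *sites* $\bar x_i$ are the $N=(2R+1)^2$ points $(\xi,\zeta)\in\mathbb Z^2$ with $|\xi|,|\zeta|\le R$, viewed in the first coordinate plane of $\mathbb R^n$. Translating and dilating the domain, with the density rescaled to preserve mass, leaves (3) invariant. We may therefore assume that $D$ contains the unit ball around every site.

Color a site black if $\xi+\zeta$ is even and white otherwise. Let $v$ be the horizontal unit vector. For a small fixed $d\in(0,1/4)$, set $d_i=dv$ at black sites and $d_i=0$ at white sites, and define
$$e_i=\bar x_i+\frac{d_i}{\Lambda'(m_0)},\qquad \bar c_i=\bar x_i-\frac{\lambda_0}{m_0}(e_i-\bar x_i). \tag{9}$$
Choose $d$ so that both points are at distance less than $1/4$ from $\bar x_i$. These anchors remain fixed throughout the construction.

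A *gate* consists of two adjacent sites $\bar x_i,\bar x_j$, a point $p\in\operatorname{int}D$ whose nearest sites are exactly these two, and a smooth nondecreasing function $G:\mathbb R\to\mathbb R$. Its *input* is the linear form
$$\ell(\mathbf u)=(p-\bar x_i)\cdot u_i-(p-\bar x_j)\cdot u_j.$$
Its *response* $\mathbf b\in\mathbb R^{Nn}$ has blocks
$$b_i=p-\bar x_i+d_i,\qquad b_j=-(p-\bar x_j+d_j),$$
and all other blocks zero. A *gate field* is a field of the form
$$\dot{\mathbf u}=-\mathbf u+\sum_{\text{gates}}\mathbf b\,G(\ell(\mathbf u)), \tag{10}$$
with finitely many gates. If all $d_i$ were zero, we would have $\mathbf b=\nabla\ell$ and (10) would be a gradient field. The construction exploits the difference between the two.

**Lemma 2.** *The fields (3), with anchors (9) and smooth positive densities, simulate every gate field.*

*Proof.* Fix a ball of values of $\mathbf u$. It suffices to find densities for which $\delta^{-1}F(\bar{\mathbf x}+\delta\mathbf u)$ converges to (10) in $C^1$ on this ball as $\delta\to0$. All error terms below are understood in that norm. By changing each $G$ outside a bounded interval, assume that $G'$ has compact support.

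For a gate, let $\nu=\bar x_j-\bar x_i$, a unit vector. Let $\omega(y)$ be the product of $MG'(y\cdot\nu)$ and a smooth compactly supported probability density in the coordinates orthogonal to $\nu$. Include in $\phi$ the bump $\delta^{1-n}\omega((q-p)/\delta)$.

For small $\delta$, this bump meets only cells $i$ and $j$. The point $p+\delta y$ in its support belongs to cell $i$ exactly when
$$y\cdot\big(\nu+\delta(u_j-u_i)\big)\le\ell(\mathbf u)+\tfrac\delta2\big(\|u_j\|^2-\|u_i\|^2\big).$$
The integral of a smooth compactly supported function over a half-space depends smoothly on the half-space. Thus the bump gives cells $i$ and $j$ the respective masses
$$\delta M\big(G(\ell)-G(-\infty)\big)+O(\delta^2),\qquad \delta M\big(G(+\infty)-G(\ell)\big)+O(\delta^2).$$
Their first moments about $\bar x_i$ and $\bar x_j$ are these masses times $p-\bar x_i$ and $p-\bar x_j$, up to $O(\delta^2)$.

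Summed over all gates, the constants $G(\pm\infty)$ contribute to cell $i$ a mass $\delta\alpha_i$ and a moment $\delta\beta_i$ that do not depend on $\mathbf u$. Add a smooth radial bump of radius $1/8$ and mass $m_0-\delta\alpha_i$, centered so that its moment about $\bar x_i$ is $m_0(\bar c_i-\bar x_i)-\delta\beta_i$. Its center is $\bar c_i+O(\delta)$, so it lies entirely in cell $i$. We obtain
$$m_i=m_0+\delta M\sum\pm G(\ell)+O(\delta^2),$$
$$\int_{V_i}(q-\bar x_i)\phi\,dq=-\lambda_0(e_i-\bar x_i)+\delta M\sum\pm(p-\bar x_i)G(\ell)+O(\delta^2).$$
The sums run over the gates involving site $i$, with sign $+$ when it is the first site of the gate and $-$ otherwise. Since $\Lambda$ is $C^1$, (9) gives
$$\big(\Lambda(m_i)-\lambda_0\big)(e_i-\bar x_i)=\delta M\sum\pm d_i\,G(\ell)+o(\delta).$$
Also $m_i+\Lambda(m_i)=M+O(\delta)$. Substitution into (3) yields
$$\delta^{-1}F_i(\bar{\mathbf x}+\delta\mathbf u)=-u_i+\sum\pm(p-\bar x_i+d_i)\,G(\ell)+o(1).$$
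Finally, add a positive constant to $\phi$. By (4), it can be chosen small enough, depending on $\delta$, to preserve this limit. □

*2) From gates to directed networks:* A *brick* is a pair of horizontally adjacent sites. Given a collection of disjoint bricks, write $A'\to A$ if the white site of $A'$ is vertically adjacent to the black site of $A$. A *network* is a system with one real variable per brick,
$$\dot z_A=g_A(z_A)+\sum_{A'\to A}W_{AA'}z_{A'}, \tag{11}$$
where the smooth functions $g_A$ and the real weights $W_{AA'}$ are arbitrary.

**Lemma 3.** *Gate fields simulate every network.*

*Proof.* By closure under local $C^1$ limits, assume that all $g_A'$ are bounded.

Consider a brick $A$ with left site $i$ and right site $j$, and put a gate at its midpoint. Its response is $\frac12\mathbf b_A$, where $\mathbf b_A$ has block $v$ at the white site and block $\rho_Av$ at the black site. Here $\rho_A=1+2d$ if the black site is on the left, and $\rho_A=1-2d$ otherwise. Define
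$$z_A(\mathbf u)=\frac{v\cdot(u_i+u_j)}{1+\rho_A}.$$
Since $z_A(\mathbf b_A)=1$ and the bricks are disjoint, we have linear coordinates $\mathbf u=\sum_Az_A\mathbf b_A+w$ with $w\in\bigcap_A\ker z_A$.

The input of this gate is $\ell=(1+\rho_A)z_A/2$. Choose $G$ so that
$$G(\ell)=2z_A+2\eta\Big(g_A(z_A)+\rho_Az_A\sum_{A'\to A}W_{AA'}\Big). \tag{12}$$
This function is increasing for small $\eta$. At $\eta=0$, these gates reduce (10) to $\dot{\mathbf u}=-w$.

Next consider a link $A'\to A$ with weight $W\ne0$. Now let $i$ be the black site of $A$ and $j$ the white site of $A'$. Fix $s_0\in(0,1/2)$, put $s=-s_0\operatorname{sign}W$, and add the gate
$$p=\frac{\bar x_i+\bar x_j}{2}+sv,\qquad G(\ell)=-\eta\,\frac{W(1+\rho_A)}{sd}\,\ell.$$
The choice of sign makes $G$ increasing. On $w=0$, its input is $\ell=s(\rho_Az_A-z_{A'})$. The horizontal components of its response are $s+d$ at site $i$ and $-s$ at site $j$. Its contributions to $\dot z_A$ and $\dot z_{A'}$ on $w=0$ are therefore, respectively,
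$$\eta\Big(1+\frac sd\Big)W(z_{A'}-\rho_Az_A),\qquad -\eta\,\frac sd\,\frac{1+\rho_A}{1+\rho_{A'}}\,W(z_{A'}-\rho_Az_A). \tag{13}$$

For fixed $s_0$, the resulting gate field has the form (7) with $Q=-w$. By Lemma 1, gate fields simulate $P(\cdot,0)$. By (12) and (13), $P(\cdot,0)$ differs from (11) by a linear map of norm $O(s_0)$. Letting $s_0\to0$ completes the proof. □

*3) From networks to programs:* A *program* acts on real registers $r_1,\dots,r_J$, with $J>k$, initialized to $(z_1,\dots,z_k,0,\dots,0)$. It consists of $L$ instructions of the form
$$r_j\leftarrow\theta(\alpha r_j+\beta r_{j+s}),$$
where $s=\pm1$, $1\le j+s\le J$, $\alpha,\beta\in\mathbb R$, and $\theta$ is a smooth increasing diffeomorphism of $\mathbb R$. The final values of the first $k$ registers define a smooth map $\mathbb R^k\to\mathbb R^k$.

**Lemma 4.** *If $R=2L+2J+1$, networks simulate every vector field computed by such a program.*

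*Proof.* For a black site $(\xi,\zeta)$, let $[\xi,\zeta]$ be the brick extending to its right if $\zeta<0$ and to its left if $\zeta\ge0$. These bricks are disjoint, and their links are
$$[\xi,\zeta]\to[\xi+1,\zeta\pm1]\quad(\zeta<0),\qquad [\xi,\zeta]\to[\xi-1,\zeta\pm1]\quad(\zeta\ge0).$$

Store register $j$, after $l$ instructions, in $[2l,-2j]$. Suppose the next instruction has direction $s$. For each $j$, the brick $[2l+1,-2j-s]$ can read registers $j$ and $j+s$, and it feeds $[2l+2,-2j]$. Let it execute the instruction if $j$ is the modified register, and copy register $j$ otherwise.

For $j\le k$, return the $j$th output to $[0,-2j]$ through a chain of copying bricks along the diagonal path with successive corners
$$(2L,-2j),\quad(2L+2j,0),\quad(L+1,L+2j-1),\quad(1-2j,-1),\quad(0,-2j).$$
Every step is an allowed link. The path lies on the boundary of the rectangle
$$-2j\le\xi+\zeta\le2L+2j,\qquad 2-2j\le\xi-\zeta\le2L+2j.$$
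These rectangles are strictly nested, so the paths are disjoint. They meet the region $\{0\le\xi\le2L,\ \zeta<0\}$ used by the program only at their endpoints. All the bricks used fit within the array of sites.

Let $z_1,\dots,z_k$ be the variables of the bricks $[0,-2j]$, $j\le k$, and let $y_A$ be the other variables. Set $\dot z_j$ equal to $\eta$ times the variable preceding it on its return path. Every other brick is meant to compute $\theta_A(I_A)$, where $I_A$ is a linear combination of its inputs. Copying bricks have $\theta_A=\mathrm{id}$, and the initially zero registers have, in addition, $I_A=0$. Give these bricks the equations
$$\dot y_A=I_A-\theta_A^{-1}(y_A).$$
The resulting system is a network.

The links used among the $y$ variables form no cycle. For frozen $z$, their equations thus have a unique equilibrium $Y(z)$, which is smooth in $z$ and reproduces the computation. In a suitable ordering, their Jacobian is triangular with negative diagonal. In the coordinates $w=y-Y(z)$, the network has the form (7), and $P(z,0)$ is the output of the program. Lemma 1 applies. □

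The last lemma is a $C^1$ version of the shifted-grid construction of [15].

**Lemma 5.** *For every $k$, there are $J=O(k^3)$ and $L=O(k^6)$ such that maps computed by programs of this size approximate every $C^1$ map $f:\mathbb R^k\to\mathbb R^k$ in $C^1$ on compact sets.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, zero near the integers, and equal to one at distance at least $1/(3k+3)$ from them. Let $\psi$ be smooth and equal to the floor function near $\operatorname{supp}\chi$. Fix rationally independent numbers $\alpha_1,\dots,\alpha_k$. For $h>0$ and $s=0,\dots,k$, put
$$t_{sl}=\frac{z_l}{h}-\frac{s}{k+1},\qquad \Psi_s=\prod_{l=1}^k\chi(t_{sl}),\qquad I_s=\sum_{l=1}^k\alpha_l\psi(t_{sl}).$$
For each $l$, at most one $s$ has $\chi(t_{sl})\ne1$. Hence some $\Psi_s$ equals one, and $\Psi=\sum_s\Psi_s\ge1$.

Near $\operatorname{supp}\Psi_s$, the number $I_s$ is locally constant and identifies the cube of the $s$th shifted grid that contains $z$. Only finitely many cubes meet a given closed ball. By interpolation, choose a smooth vector function $a_s$ and a smooth matrix function $A_s$, both of one variable, so that $T_s(z)=a_s(I_s)+A_s(I_s)z$ is, near $\operatorname{supp}\Psi_s$, the first-order Taylor polynomial of $f$ at the center of the corresponding cube. Define
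$$f_h=\sum_s(\Psi_s/\Psi)\,T_s.$$
Uniformly on the part of $\operatorname{supp}\Psi_s$ in the ball, we have $T_s-f=o(h)$ and $DT_s-Df=o(1)$, while $D(\Psi_s/\Psi)=O(1/h)$. Since the weights sum to one, $f_h\to f$ in $C^1$ on the ball.

The formula for $f_h$ uses $O(k^3)$ sums, products, and smooth univariate functions, regardless of $f$, $h$, and the ball. Products reduce to squares by polarization. On a bounded interval, any smooth function equals $\theta-C\,\mathrm{id}$ for some increasing diffeomorphism $\theta$ and constant $C$. Adjacent registers are exchanged by the three instructions
$$r_j\leftarrow r_j+r_{j+1},\qquad r_{j+1}\leftarrow r_j-r_{j+1},\qquad r_j\leftarrow r_j-r_{j+1}.$$
Thus $O(J)$ instructions suffice to add a multiple of any register to any other. Using a fresh register for each intermediate value, we obtain a program of the stated size that agrees with $f_h$ on the ball. □

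We can now state the main result.

**Theorem 1.** *Assume (A1) and (A3), let $n\ge2$, and suppose that $\Gamma$ is not of the form $\lambda/(m+\lambda)$ with $\lambda\ge0$. For every $k\ge1$, there are a number $N=O(k^{12})$, depending only on $k$, and anchors $e_1,\dots,e_N\in D$ with the following property.*

*For every $C^1$ vector field $f$ on $\mathbb R^k$, every ball $B$, and every $\varepsilon>0$, there is a smooth positive density for which (3) realizes a field $g$ with $\|g-f\|_{C^1(B)}<\varepsilon$. At every configuration $\mathbf x\in\iota(B)$, each anchor $e_i$ is interior to $V_i(\mathbf x)$. These conclusions persist under sufficiently small uniform perturbations of the density and of the anchors.*

*In particular, this holds for the law (1) with any $\gamma\in(0,1)$.*

*Proof.* The hypothesis on $\Gamma$ says that $\Lambda$ is not constant. Take $J$ and $L$ from Lemma 5, set $R=2L+2J+1$ and $N=(2R+1)^2$, and use the anchors (9). By Lemmas 4 and 5, networks simulate $f$. By Lemmas 2 and 3 and transitivity, so do the fields (3).

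In Lemma 2, we may take $\delta$ so small that $\|x_j-\bar x_j\|<1/4$ for all $j$ throughout $\iota(B)$. Then $\|e_i-x_i\|<1/2<\|e_i-x_j\|$ for $j\ne i$. Persistence follows from Definition 1 and the continuity noted after (4). □

**Corollary 1.** *Under the hypotheses of Theorem 1, let a smooth flow on $\mathbb R^k$ have a compact hyperbolic attractor. For the team in that theorem and a nonempty open set of densities and anchors, (3) has an asymptotically stable set on which its flow is orbit equivalent to the flow on that attractor.*

*Proof.* Hyperbolic attractors persist, up to orbit equivalence, under $C^1$-small perturbations [23]. Apply Theorem 1 on a ball containing the attractor, and use both conditions of Definition 1. □

**Remark 1.** *Taking $k=2$ gives stable limit cycles, and a suspended Plykin attractor with $k=3$ gives chaos. Each attracts an open set of initial configurations. Together with (6), this shows that for $n\ge2$ the weights $\lambda/(m+\lambda)$ are the only ones satisfying (A3) that exclude nonconstant periodic motions for all teams, densities, and anchors.*

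## V. A TWO-ROBOT EXAMPLE

Theorem 1 uses many robots and sharply peaked densities, and it does not exclude equilibria elsewhere in the configuration space. We now show that (2) can have no solution for two robots and a density arbitrarily close to uniform.

Let $D$ be the unit disk, with coordinates $q=(q_1,q_2)$. Fix $\gamma\in(0,1)$, and put $a=1-\gamma$ and $K=16/(3\pi^2)<1$. Define the Gaussian density and the point
$$\phi_\varepsilon(q)=\exp\Big(\varepsilon q_1-\varepsilon^2\big(\tfrac32q_1^2-\tfrac58q_1q_2+q_2^2\big)\Big),\qquad e^*=\frac\varepsilon\gamma\Big(\tfrac43aK-\tfrac a4-1,\ 1-aK\Big).$$
In this section, implied constants depend only on $\gamma$.

**Theorem 2.** *Let $\varepsilon>0$ be sufficiently small, depending on $\gamma$. Suppose that $\|\phi-\phi_\varepsilon\|_\infty\le\varepsilon^3$ and $\|e_i-e^*\|\le\varepsilon^3$ for $i=1,2$. Every solution of (1) starting from two distinct points of $D$ exists for all $t\geq0$. Writing $x_1-x_2=r(\cos\vartheta,\sin\vartheta)$, we have, for all sufficiently large $t$,*
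$$r=\frac{8(1-\gamma)}{3\pi}+O(\varepsilon),\qquad \dot\vartheta=\frac{\varepsilon^2}{8}+O(\varepsilon^3).$$
*In particular, (2) has no solution with $x_1\ne x_2$.*

*Proof.* Write $C=\cos\vartheta$, $S=\sin\vartheta$, $\theta=(C,S)$, and $\theta^\perp=(-S,C)$. Let $y=(x_1+x_2)/2$ and $s=y\cdot\theta$, so that $V_1=\{q\in D:q\cdot\theta\ge s\}$. Equation (1) gives
$$\begin{aligned}\dot r&=a(c_1-c_2)\cdot\theta-r+O(\varepsilon^3),\\ r\dot\vartheta&=a(c_1-c_2)\cdot\theta^\perp+O(\varepsilon^3),\\ \dot y&=\tfrac a2(c_1+c_2)+\gamma e^*-y+O(\varepsilon^3).\end{aligned} \tag{14}$$

We first obtain global bounds. Let $\alpha(s)$ be the mean of $\xi\in[s,1]$ under the weight $\sqrt{1-\xi^2}$. Since $\phi=1+O(\varepsilon)$, we have, uniformly in $s\in(-1,1)$,
$$c_1=\alpha(s)\theta+O(\varepsilon),\qquad c_2=-\alpha(-s)\theta+O(\varepsilon).$$
The function $\alpha$ is positive and increasing, so $\alpha(s)+\alpha(-s)\ge\alpha(0)=4/(3\pi)$. By (14), $r$ stays bounded away from zero. The robots remain in $D$ by convexity, so the solution is global.

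The weight is log-concave, so the law of $\xi-s$ given $\xi\ge s$ decreases with $s$ in likelihood ratio order. Hence $\alpha(s)-s$ is nonincreasing, and $|\alpha(s)-\alpha(-s)|\le2|s|\le2\|y\|$. It follows that $\frac{d}{dt}\|y\|\le-\gamma\|y\|+O(\varepsilon)$ almost everywhere. Using (14) again, we eventually have
$$y=O(\varepsilon),\qquad r=\frac{8a}{3\pi}+O(\varepsilon),\qquad \dot\vartheta=O(\varepsilon). \tag{15}$$

We next expand the centroids for $s=O(\varepsilon)$. The density is
$$\phi=1+\varepsilon q_1+\varepsilon^2\big(\tfrac58q_1q_2-\|q\|^2\big)+O(\varepsilon^3).$$
Write $q=\xi\theta+\zeta\theta^\perp$. Then $q_1=\xi C-\zeta S$ and $q_1q_2=CS(\xi^2-\zeta^2)+(C^2-S^2)\xi\zeta$. Over $V_1$, the integrals of $1,\ \xi,\ \xi^2,\ \zeta^2,\ \xi\zeta^2$ are, up to $O(s^2)$,
$$\tfrac\pi2-2s,\qquad \tfrac23,\qquad \tfrac\pi8,\qquad \tfrac\pi8-\tfrac23s,\qquad \tfrac2{15}.$$
Terms odd in $\zeta$ integrate to zero. With upper signs for $i=1$ and lower signs for $i=2$, we obtain
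$$\begin{aligned}m_i&=\tfrac\pi2\pm\big(\tfrac23\varepsilon C-2s\big)+O(\varepsilon^2),\\ \int_{V_i}\xi\phi\,dq&=\pm\tfrac23+\tfrac\pi8\varepsilon C+O(\varepsilon^2),\\ \int_{V_i}\zeta\phi\,dq&=-\tfrac\pi8\varepsilon S\pm\tfrac23\varepsilon Ss\pm\tfrac1{12}\varepsilon^2(C^2-S^2)+O(\varepsilon^3).\end{aligned}$$
Dividing the moments by the masses gives
$$\tfrac12(c_1+c_2)\cdot\theta=Ks+\big(\tfrac14-\tfrac K3\big)\varepsilon C+O(\varepsilon^2), \tag{16}$$
$$(c_1-c_2)\cdot\theta^\perp=\frac{\varepsilon}{3\pi}\Big(2S(s+\varepsilon C)+\varepsilon(C^2-S^2)\Big)+O(\varepsilon^3). \tag{17}$$

By (15), $\dot s=\dot y\cdot\theta+O(\varepsilon^2)$. Substituting (16) and the definition of $e^*$ into (14) yields
$$\dot s=-(1-aK)\big(s-\varepsilon(S-C)\big)+O(\varepsilon^2).$$
The time derivative of $\varepsilon(S-C)$ is $O(\varepsilon^2)$, and $1-aK>0$. Hence, eventually, $s+\varepsilon C=\varepsilon S+O(\varepsilon^2)$. Then (17) becomes
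$$(c_1-c_2)\cdot\theta^\perp=\frac{\varepsilon^2}{3\pi}\,(S^2+C^2)+O(\varepsilon^3)=\frac{\varepsilon^2}{3\pi}+O(\varepsilon^3).$$
Together with (14) and (15), this gives $\dot\vartheta=\varepsilon^2/8+O(\varepsilon^3)$. An equilibrium would be a solution with $\dot\vartheta=0$, so none exists. □

**Remark 2.** *Choose distinct anchors within $\varepsilon^3/2$ of $e^*$ and start the robots at them. Proposition 1 then supplies, for fixed hyperparameters, a data set on which the inner loop of VEC never terminates. It applies in the same way to the attractors of Corollary 1. Thus the equilibrium relation (2), which the regret analysis in [3] uses at every iteration, is an additional hypothesis on a continuous domain. The motions constructed here are slow, so an implementation with a coarse speed tolerance may still stop. Our results do not conflict with the experiments in [3].*

## VI. CONCLUSIONS

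We studied robots that interpolate between their Voronoi centroids and fixed exploration anchors. With a constant weight in $(0,1)$, a smooth positive density, and ordered anchors, the team converges on an interval. In the plane, two robots can fail to have any equilibrium, and a sufficiently large team with suitable anchors can approximate arbitrary dynamics of a given dimension through the choice of the density alone.

Among $C^1$ weights in $[0,1)$ that depend on cell mass, the only exceptions to this universality are $\lambda/(m_i+\lambda)$. These weights offer a direct modification of LEC and VEC, with a decreasing positive sequence $\lambda^{(t)}$ in place of $\gamma^{(t)}$. For a positive density estimate, the modified law has an equilibrium and meets any positive speed tolerance in bounded time, without additional communication. We have not optimized the team size in Theorem 1, and the smallest planar team that can exhibit chaos remains unknown.
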